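# Efficient Computation of Causal Bounds: A Classification of All Causal Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal bounds allow an online learner to use confounded or heterogeneous offline data, but they are the optimal values of non-convex programs. We determine, for every causal diagram, how hard they are to compute. The offline knowledge is an arbitrary list of moment constraints on observational and experimental distributions. Some variables, called *large*, may have arbitrarily many states. The goal is a bound that is always valid, and is tight to within $\varepsilon$ once the constraints are relaxed by $\varepsilon$.

We prove a trichotomy that is decided by patterns on at most three vertices. If the large variables are pairwise adjacent, polynomially many linear programs suffice for each fixed $\varepsilon$, with no overlap or smoothness assumption. Such a diagram either admits a fully polynomial scheme or, under Gap-ETH, has optimal running-time exponent $\varepsilon^{-2+o(1)}$. If two large variables are nonadjacent, quasi-polynomial time is sufficient and, under the Exponential Time Hypothesis (ETH), necessary. The partially observed back-door model used in transfer learning lies in the middle class. For this model we can also match the observational distribution exactly. This yields an approximation scheme for tight bounds given the marginal of a hidden confounder, whose exact computation we show to be NP-hard.

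## 1 Introduction

Offline data often fail to identify the reward of an action, yet still confine it to an interval. Zhang and Bareinboim (2017) showed that a bandit algorithm can use such intervals to avoid exploration. Gong, You and Zhang (2023) made this approach general. They encode offline knowledge as linear constraints on the joint law of all variables, observed or not, and optimize the causal effect over the resulting ambiguity set.

The difficulty is that this program is non-convex. Gong et al. solve it by random sampling and local optimization, and prove convergence without a running-time bound. Every sample is a feasible model, so after finitely many samples the reported interval lies *inside* the true one. Arm elimination needs an interval that contains it.

This leaves a basic question: when can valid and nearly tight causal bounds be computed in polynomial time? We answer it for every diagram.

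### 1.1 Our Contributions

**A polynomial-time approximation scheme.** Suppose that the large variables are pairwise adjacent. With $m$ constraints and input length $n$, we compute an $\varepsilon$-tight bound deterministically in time
$$m^{O(\varepsilon^{-2}\log(1/\varepsilon))}\,n^{O(1)}.$$
This covers back-door, front-door and longitudinal models, with data from any fixed number of domains. The usual sparsification method enumerates the supports of sparse solutions and takes quasi-polynomial time. We enumerate only the numerical values that a sparse solution uses, and let a linear program find its support.

**A complete classification.** Under ETH, no other diagram admits a polynomial-time scheme. Among those that do, we identify exactly which ones admit a fully polynomial scheme. For each of the rest, the exponent above is optimal up to logarithmic factors under Gap-ETH (Theorem 1).

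**Exact observational data.** In the model of Gong et al., the same running time is attained while the whole table $\rho(a,y,w)$ is matched exactly. This gives an approximation scheme for their running example, the problem of Li and Pearl (2022) in which $\rho(a,y,w)$ and $\rho(u)$ are known.

### 1.2 Related Works

**Causal bounds via optimization.** Linear programs give tight bounds in special diagrams (Balke and Pearl, 1997; Shridharan and Iyengar, 2023). Duarte et al. (2024) obtain valid bounds in general discrete models by branch-and-bound, without a polynomial running time. Kilbertus et al. (2020) and Padh et al. (2023) match moments up to a tolerance and use local methods. Gong et al. (2023, Appendix E.2) observe that fixing $\rho(a,w,u)$ makes a back-door program linear. We show, in effect, that polynomially many ways of fixing the nonlinear part are enough.

**Complexity of partial identification.** Zaffalon et al. (2024) prove NP-hardness when the diagram is part of the input. Boushehrian et al. (2026) prove exponential lower bounds on the size of analytical instrumental-variable bounds. The closest classification is that of Bellot (2026). For diagrams with at most two hidden causes per confounded component, it characterizes when one linear program gives the sharp bounds from a full observational table. Our classification concerns all diagrams, general moment constraints and arbitrary algorithms.

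**Sparse approximation and its limits.** We use several known tools.

- Sparsification by sampling appears in Althöfer (1994), Lipton et al. (2003), Barman (2015) and Deligkas et al. (2022). Proposition 2 adapts it directly.
- Guessing labels on an unknown small set is the idea of color-coding (Alon et al., 1995; Naor et al., 1995).
- Proposition 1 uses the sequence form (von Stengel, 1996).
- Theorem 4 uses birthday repetition (Aaronson et al., 2014) in the block form of Babichenko et al. (2016).

### 1.3 Organization

Section 2 defines the problem and states the classification. Section 3 gives the algorithms and Section 4 the lower bounds. Section 5 treats exact observational data and transfer learning. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 A Motivating Example: The Partially Observed Back-Door Model

An observed context $W$ and a hidden context $U$ are both parents of an action $A$ and of a reward $Y$, and $A\to Y$. An edge $W\to U$ allows the contexts to have any joint law. With $\rho$ the joint distribution, the mean reward of arm $a$ is
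$$\mathbb E[Y\mid \mathrm{do}(A=a)]=\sum_{w,u}\rho(w,u)\,\mathbb E[Y\mid a,w,u].$$
This is neither convex nor concave in $\rho$. Typically $A$ and $Y$ have few states, while $W$ and $U$ have many.

**Notation.** For a vertex $v$, let $\mathrm{pa}(v)$ be its parents and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. We write $[k]=\{1,\dots,k\}$ and abbreviate total variation as TV.

### 2.2 Compatible Causal Models

A *diagram* is a directed acyclic graph whose vertex set $\mathbf V$ is split into *large* variables $\mathbf L$ and *small* variables $\mathbf S$. Hidden confounders are vertices like any other. We fix the diagram and an integer $q\ge2$, and implied constants may depend on both.

An instance gives each variable a finite alphabet $\mathcal X_v$, with $1\le|\mathcal X_v|\le q$ for $v\in\mathbf S$. Put
$$\Omega=\prod_v\mathcal X_v,\qquad r=|\mathbf L|,\qquad Q=\prod_{v\in\mathbf S}|\mathcal X_v|,\qquad B=(q+1)^{|\mathbf S|}.$$
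A *model* $p$ is a family of probability kernels $p_v(x_v\mid x_{\mathrm{pa}(v)})$, abbreviated $p_v(x)$. Under the intervention $\mathrm{do}(x_I)$ with $I\subseteq\mathbf S$, the other variables have law $\prod_{v\notin I}p_v(x)$.

**Definition 1 (Moments).** A *moment* is a functional
$$F(p)=\sum_{I\subseteq\mathbf S}\ \sum_{x\in\Omega}\alpha_I(x)\prod_{v\notin I}p_v(x),\qquad \alpha_I:\Omega\to[-1,1].\tag{1}$$

A moment is a sum of at most $B$ expectations of $[-1,1]$-valued functions, one for each intervention. Hence $|F|\le B$.

**Example 1.** Terms with $I=\emptyset$ are the integral constraints of Gong et al. Other terms express experimental findings, causal effects, contrasts and policy values. To model distribution shift, add a small root that indexes the domain and points to the mechanisms that vary. Data from one domain are then moments under an intervention on that root.

### 2.3 Causal Bounds

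An instance lists a target moment $F_0$, constraint moments $F_1,\dots,F_m$ and thresholds $\beta_1,\dots,\beta_m$. All are given as explicit rational tables, of total bit length $n$. We may assume that $m\ge2$ and that $1/\varepsilon\ge2$ is an integer. Define
$$\mathcal P_\varepsilon=\{p: F_j(p)\le\beta_j+\varepsilon\ \ \forall j\in[m]\},\qquad V_{\max}(\varepsilon)=\sup_{p\in\mathcal P_\varepsilon}F_0(p),$$
with $\sup\emptyset=-\infty$. Then $V_{\max}(0)$ is the tight upper bound, and $\mathcal P_\varepsilon$ is the relaxation used by Gong et al. (2023, Section 3.4) for estimation error.

**Definition 2.** An *$\varepsilon$-tight bound* is a number $h\in[-\infty,\infty)$ with
$$V_{\max}(0)\le h\le V_{\max}(\varepsilon)+\varepsilon .$$

Lower bounds are obtained by negating $F_0$. If $V_{\max}$ is Lipschitz in $\varepsilon$, then $h$ is within $O(\varepsilon)$ of the tight bound. In general the relaxation cannot be dropped, by Theorem 3(iii).

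### 2.4 The Classification

**Definition 3.** An *obstruction* is an induced subgraph on three vertices $X,Z,Y$, with $Z$ large, that is one of the following:

- a chain $X\to Z\to Y$;
- a fork $X\leftarrow Z\to Y$;
- a back-door triangle $Z\to X\to Y$, $Z\to Y$, with $X$ small.

A diagram has *type III* if two large variables are nonadjacent. Otherwise it has *type II* if it contains an obstruction, and *type I* if it does not.

**Theorem 1 (Trichotomy).** For every diagram, the complexity of computing an $\varepsilon$-tight bound is as follows.

| Type | Sufficient time | Lower bound |
|---|---|---|
| I | $\mathrm{poly}(n,1/\varepsilon)$ | |
| II | $m^{O(\varepsilon^{-2}\log(1/\varepsilon))}\,n^{O(1)}$ | Not $\mathrm{poly}(n,1/\varepsilon)$ unless P = NP. Under Gap-ETH, $n^{\Omega(\varepsilon^{-2}/\log(1/\varepsilon))}$ for each small fixed $\varepsilon$. |
| III | $n^{O((\varepsilon^{-2}\log m)^{r+1})}$ | Under ETH, $n^{(\log n)^{1-o(1)}}$ for some fixed $\varepsilon$. |

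In particular, under ETH, a polynomial-time approximation scheme exists if and only if the large variables are pairwise adjacent.

Theorem 1 collects Theorems 2–4 and Propositions 1–2 below.

**Example 2.** The unconfounded mediation triangle with a large mediator has type I. The model of Section 2.1 has type II. So does the front-door model with a large mediator and a small confounder. So does a longitudinal study with small treatments and large covariates, in which each variable depends on the whole past. Deleting the edge $W\to U$ in Section 2.1 gives type III. Thus an independence assumption can make the bounds harder to compute.

## 3 A Linear Programming Method for Causal Bound Computation

We need two standard facts. Let $T=T(\delta)=\lceil 2B^2\delta^{-2}\ln(4(m+1))\rceil$.

**Lemma 1.** Let $\xi_t$ be finitely many independent random vectors in $[-B,B]^{m+1}$. Let $0\le\omega_t\le1/T$ and $\sum_t\omega_t\le1$. Then $\|\sum_t\omega_t(\xi_t-\mathbb E\xi_t)\|_\infty\le\delta$ with positive probability.

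Call a family of maps $E\to\Sigma$ *$k$-universal* if every map from at most $k$ elements of $E$ to $\Sigma$ extends to a member of the family.

**Lemma 2.** For finite $E$ and $\Sigma$ with $|\Sigma|\ge2$, a $k$-universal family can be listed in time $|\Sigma|^{O(k)}\,\mathrm{poly}(|E|)$.

### 3.1 Separating Masses from Mechanisms

Assume that the large variables are pairwise adjacent. Number them $1,\dots,r$ in topological order, so that each is a parent of all later ones. Write $x=(\ell,s)$ for the large and small coordinates of a point of $\Omega$.

An *entry* is a pair $(v,x_{\mathrm{fa}(v)})$. A *table* $\theta$ assigns a number in $[0,Q]$ to each entry, written $\theta_v(x)$. Let $\mu$ be a probability distribution on the vectors $\ell$, with marginals $\mu(\ell_{\le i})$. For a moment $F$, define
$$\widetilde F(\mu,\theta)=\sum_{I\subseteq\mathbf S}\sum_{x}\alpha_I(x)\,\mu(\ell)\prod_{v\notin I}\theta_v(x).$$
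The pair $(\mu,\theta)$ is *$\tau$-normalized* if, for all $i\in[r]$, all $v\in\mathbf S$ and all values of the coordinates not summed over,
$$(1-\tau)\,\mu(\ell_{<i})\le\sum_{\ell_i}\mu(\ell_{\le i})\,\theta_i(x)\le\mu(\ell_{<i}),\tag{2}$$
$$(1-\tau)\,\mu(\ell)\le\mu(\ell)\sum_{x_v}\theta_v(x)\le\mu(\ell).\tag{3}$$
For a fixed table, $\widetilde F$ and conditions (2)–(3) are all linear in $\mu$. The next two lemmas pass between normalized pairs and models.

**Lemma 3.** If $(\mu,\theta)$ is $\tau$-normalized and $\tau<1$, there is a model $p$ such that, for all $x$ and $I$,
$$(1-\tau)^{|\mathbf V|}\prod_{v\notin I}p_v(x)\le\mu(\ell)\prod_{v\notin I}\theta_v(x)\le\prod_{v\notin I}p_v(x).\tag{4}$$
Consequently $|F(p)-\widetilde F(\mu,\theta)|\le B|\mathbf V|\tau$ for every moment $F$.

**Lemma 4.** For every model $p$ there is a $0$-normalized pair $(\mu,\theta)$ with
$$|\operatorname{supp}\mu|\le(Q+1)^rT,\qquad |\widetilde F_j(\mu,\theta)-F_j(p)|\le\delta\quad(0\le j\le m).$$

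### 3.2 The Algorithm and Its Guarantee

The pair in Lemma 4 uses only $O(\varepsilon^{-2}\log m)$ entries of its table. We do not know which entries these are. However, some member of a universal family has nearly the right values on all of them.

> **Algorithm 1: Causal Bounds by Universal Tables**
>
> 1. Set $\delta=\varepsilon/3$, $\tau=\delta/(B|\mathbf V|)$ and $k=|\mathbf V|\,Q\,(Q+1)^r\,T(\delta)$. Let $\Sigma$ be the set of multiples of $\tau/Q$ in $[0,Q]$.
> 2. List a $k$-universal family of $\Sigma$-valued tables.
> 3. For each table $\theta$ in the family, maximize $\widetilde F_0(\mu,\theta)$ over distributions $\mu$, subject to (2), (3) and $\widetilde F_j(\mu,\theta)\le\beta_j+2\delta$ for $j\in[m]$.
> 4. Output the largest optimal value plus $2\delta$, or $-\infty$ if no program is feasible.

**Theorem 2.** If the large variables are pairwise adjacent, Algorithm 1 outputs an $\varepsilon$-tight bound in time $m^{O(\varepsilon^{-2}\log(1/\varepsilon))}n^{O(1)}$.

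### 3.3 The Other Two Types

**Proposition 1.** For a diagram of type I, an $\varepsilon$-tight bound can be computed in time $\mathrm{poly}(n,1/\varepsilon)$.

**Proposition 2.** For every diagram, an $\varepsilon$-tight bound can be computed in time $n^{O((\varepsilon^{-2}\log m)^{r+1})}$.

### 3.4 Confounders of Unknown Cardinality

Sometimes nothing is known about a confounder, not even its number of states. Call a root *free* if no moment depends on it or intervenes on it, and $V_{\max}$ is taken over all of its finite alphabets. Free roots belong to neither $\mathbf L$ nor $\mathbf S$.

**Proposition 3.** Suppose that the large variables are pairwise adjacent and that all descendants of free roots are small. Then an $\varepsilon$-tight bound can be computed in time $m^{\mathrm{poly}(1/\varepsilon)}n^{O(1)}$.

This covers instrumental-variable models with a large instrument, a small treatment and outcome, and an unrestricted confounder.

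## 4 Lower Bounds

In *Gap-3SAT* with constants $\gamma>0$ and $d$, we are given a 3-CNF formula with $c$ clauses in which each variable occurs between $1$ and $d$ times. We must distinguish satisfiable formulas from those in which every assignment violates at least $\gamma c$ clauses.

For suitable $\gamma$ and $d$, the PCP theorem of Dinur (2007) reduces 3SAT instances of size $s$ to Gap-3SAT with $c\le s\cdot\mathrm{polylog}(s)$, in polynomial time. Aaronson et al. (2014) state it in this form. So Gap-3SAT is NP-hard. Under ETH (Impagliazzo et al., 2001), it cannot be solved in time $2^{O(c^a)}$ for any $a<1$.

Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) asserts that, for some $\gamma$, $d$ and $\kappa>0$, it cannot be solved in time $O(2^{\kappa c})$. Bounding the occurrences loses no generality (Papadimitriou and Yannakakis, 1991).

**Theorem 3.** For every diagram with an obstruction, the following hold.

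(i) Unless P = NP, $\varepsilon$-tight bounds cannot be computed in time $\mathrm{poly}(n,1/\varepsilon)$.

(ii) Under Gap-ETH, there is $\kappa'>0$ such that, for each sufficiently small fixed $\varepsilon$, they cannot be computed in time $O(n^{\kappa'\varepsilon^{-2}/\log(1/\varepsilon)})$.

(iii) Approximating $V_{\max}(0)$ to within some positive constant is NP-hard.

For the back-door triangle, the reduction uses only observational constraints and the target $\mathbb E[Y\mid\mathrm{do}(X=1)]$. It therefore applies to the program of Section 2.1.

**Theorem 4.** Assume ETH. There is $\varepsilon>0$ such that, for every diagram of type III and every $a<2$, $\varepsilon$-tight bounds cannot be computed in time $\exp(O((\log n)^a))$.

The power of the logarithm in Proposition 2 must also grow linearly with $r$.

**Proposition 4.** Assume ETH. For every $r\ge3$ there are a diagram with $r$ large variables and an $\varepsilon>0$ for which time $\exp(O((\log n)^a))$ is insufficient whenever $a<r-1$.

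## 5 Transfer Learning with an Exact Observational Distribution

A tolerance of $\varepsilon$ on every cell says little about a table with many cells. In the model of Section 2.1, we can remove the tolerance on the observational table altogether.

Let $A$ and $Y$ be small, let $\{0,1\}\subseteq\mathcal X_Y\subseteq[0,1]$, and let $F_0=\mathbb E[Y\mid\mathrm{do}(A=a)]$.

**Theorem 5.** Suppose that a table $\rho(a',y,w)$ and $m$ observational moment constraints on $(A,Y,W,U)$ are given. Let $\mathcal P_\varepsilon$ consist of the models that reproduce the table exactly and satisfy the constraints to within $\varepsilon$. An $\varepsilon$-tight bound can be computed in time $m^{O(\varepsilon^{-2}\log(1/\varepsilon))}n^{O(1)}$.

**Corollary 1.** Suppose that only $\rho(a',y,w)$ and a positive marginal $\rho(u)$ are given. Let $\mathcal P_\varepsilon$ consist of the models that reproduce the first exactly and the second to within TV distance $\varepsilon$. Computing $V_{\max}(0)$ is NP-hard. An $\varepsilon$-tight bound can be computed in time $f(\varepsilon)\,n^{O(1)}$, where $f$ depends only on $\varepsilon$.

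**Remark 1 (Arm elimination).** If the true model lies in $\mathcal P_0$, the computed interval $[l(a),h(a)]$ always contains the mean reward of arm $a$. These are the valid bounds assumed by Zhang and Bareinboim (2017) and by Gong et al. (2023, Section 4.1). The rule $h(a)<\max_{a'}l(a')$ therefore never removes an optimal arm. It does remove every arm whose range over $\mathcal P_\varepsilon$ lies more than $2\varepsilon$ below that of another arm.

## 6 Conclusions

Under ETH, causal bounds under moment constraints admit a polynomial-time approximation scheme exactly when the high-cardinality variables are pairwise adjacent. Confounding by such a variable makes the exponent depend on the accuracy. Independence between two of them makes the problem quasi-polynomial.

These are worst-case results. The constants in the exponents grow quickly with the diagram, and we make no claim that Algorithm 1 is practical at high accuracy. The lower bounds allow constraints on any variable, as the framework of Gong et al. does. Classifying diagrams in which free roots have large descendants remains open, as does the exact quasi-polynomial exponent of each diagram of type III.

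# Appendix

## A Proofs for Section 3

### A.1 Proofs of Lemmas 1 and 2

In Lemma 1 we have $\sum_t\omega_t^2\le1/T$. By Hoeffding's inequality, each coordinate deviates by more than $\delta$ with probability at most
$$2\exp\bigl(-\delta^2T/(2B^2)\bigr)\le\frac1{2(m+1)}.$$
A union bound finishes the proof.

In Lemma 2 we may assume $k\le|E|$. Naor et al. (1995) construct, in time $e^kk^{O(\log k)}\mathrm{poly}(|E|)$, a family of maps $E\to[k]$ such that every $k$-subset of $E$ is mapped injectively by some member. Compose these maps with all maps $[k]\to\Sigma$. ∎

### A.2 Proof of Lemma 3

For a large variable $i$, let $p_i(x)$ be proportional, as a function of $\ell_i$, to $\mu(\ell_i\mid\ell_{<i})\theta_i(x)$. For a small variable $v$, let $p_v(x)$ be proportional to $\theta_v(x)$. Where this is undefined, use any distribution. Since $1,\dots,i-1$ are parents of $i$, these are kernels of the diagram.

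If $\mu(\ell)>0$, then by (2) and (3) every normalizing constant used at $x$ lies in $[1-\tau,1]$. This gives (4). If $\mu(\ell)=0$, take the first $i$ with $\mu(\ell_{\le i})=0$. Then $p_i(x)=0$, and all three terms in (4) vanish.

For each intervention, the right side of (4) sums to one. Its $\ell_1$ distance from the middle term is therefore at most $1-(1-\tau)^{|\mathbf V|}\le|\mathbf V|\tau$. There are at most $B$ interventions. ∎

### A.3 Proof of Lemma 4

For $v\in\mathbf S$, put $\theta_v=p_v$. For $i\in[r]$, average the kernel over all configurations of the small variables and set
$$\bar p_i(\ell_i\mid\ell_{<i})=\frac1Q\sum_sp_i(\ell,s),\qquad \theta_i(x)=\frac{p_i(x)}{\bar p_i(\ell_i\mid\ell_{<i})}\in[0,Q],$$
with $0/0=0$. Then $p_i=\bar p_i\theta_i$. Since $1,\dots,i-1$ are parents of $i$, the ratio $\theta_i$ depends only on $x_{\mathrm{fa}(i)}$. So $\theta$ is a table.

For each prefix $\ell_{<i}$, consider the polytope of distributions $\lambda$ on $\mathcal X_i$ such that
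$$\sum_{\ell_i}\lambda(\ell_i)\,\theta_i(\ell_{\le i},s)=1\quad\text{for every } s.$$
It contains $\bar p_i(\cdot\mid\ell_{<i})$. It is defined by nonnegativity and $Q+1$ equations, so each vertex has at most $Q+1$ nonzero coordinates.

Independently for each prefix, draw a random vertex $\lambda_{\ell_{<i}}$ with mean $\bar p_i(\cdot\mid\ell_{<i})$. Put
$$\mu'(\ell)=\prod_{i=1}^r\lambda_{\ell_{<i}}(\ell_i).$$
The pair $(\mu',\theta)$ is $0$-normalized, and $\mu'$ has at most $(Q+1)^r$ support points. By independence, $\mathbb E\mu'=\prod_i\bar p_i$, so $\mathbb E\widetilde F_j(\mu',\theta)=F_j(p)$. Lemma 3 with $\tau=0$ gives $|\widetilde F_j(\mu',\theta)|\le B$.

Let $\mu$ be the average of $T$ independent copies of $\mu'$. Conditions (2) and (3) are linear in $\mu$, so $(\mu,\theta)$ is $0$-normalized. By Lemma 1, some outcome satisfies all $m+1$ required inequalities. ∎

### A.4 Proof of Theorem 2

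Let $v^*$ be the largest optimal value, so that $h=v^*+2\delta$.

**Validity.** Take any $p\in\mathcal P_0$, and let $(\mu,\theta)$ be given by Lemma 4. Call an entry *used* if it equals $(v,x_{\mathrm{fa}(v)})$ for some $x=(\ell,s)$ with $\mu(\ell)>0$. There are at most $k$ used entries. With this $\mu$, conditions (2)–(3) and all $\widetilde F_j$ depend only on used entries.

Some table $\theta'$ in the family equals, on every used entry, $\theta$ rounded down to $\Sigma$. Rounding lowers the middle term of (2) by at most $(\tau/Q)\mu(\ell_{<i})$. It lowers the middle term of (3) by at most $|\mathcal X_v|(\tau/Q)\mu(\ell)$. Hence $(\mu,\theta')$ is $\tau$-normalized.

For each intervention, the weights $\mu\prod\theta'_v$ are pointwise at most $\mu\prod\theta_v$. By (4), their total masses are at least $1-|\mathbf V|\tau$ and exactly $1$, respectively. Therefore
$$|\widetilde F_j(\mu,\theta')-\widetilde F_j(\mu,\theta)|\le B|\mathbf V|\tau=\delta .$$
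So $\mu$ is feasible for the program of $\theta'$, with objective at least $F_0(p)-2\delta$. This gives $h\ge V_{\max}(0)$.

**Tightness.** If $h>-\infty$, apply Lemma 3 to an optimal pair. The resulting model lies in $\mathcal P_{3\delta}$ and has $F_0\ge v^*-\delta=h-3\delta$. Thus $h\le V_{\max}(\varepsilon)+\varepsilon$.

**Running time.** We have $|\Sigma|=O(1/\varepsilon)$ and $k=O(\varepsilon^{-2}\log m)$. Each linear program has bit length $\mathrm{poly}(n,\log(1/\varepsilon))$. Lemma 2 gives the claim. ∎

### A.5 Proof of Proposition 1

Let $Z$ be large. Since there is no chain obstruction, $\mathrm{fa}(Z)\subseteq\mathrm{pa}(Y)$ for every child $Y$ of $Z$. Since there is no fork or triangle obstruction, any two children of $Z$ are adjacent, and the earlier one is large.

Let $b_1,\dots,b_t$ be the vertices whose family contains a large variable, in topological order. If $t\ge1$, then $b_1$ is the first large variable. The other large variables are its children, and by the first property so are their children. Thus $b_2,\dots,b_t$ are all children of $b_1$. It follows that $b_1,\dots,b_{t-1}$ are large and that $\mathrm{fa}(b_i)\subseteq\mathrm{pa}(b_{i+1})$.

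The kernels of the remaining vertices have $O(1)$ parameters in total. Enumerate $\mathrm{poly}(1/\varepsilon)$ choices of them that approximate every choice to within TV distance $\varepsilon/(2B|\mathbf V|)$ in each row. By coupling, such a change moves each moment by at most $\varepsilon$.

For each choice, introduce variables $y_i(x_{\mathrm{fa}(b_i)})\ge0$ with
$$y_0=1,\qquad\sum_{x_{b_i}}y_i=y_{i-1}.$$
The solutions are exactly the products $y_i=\prod_{j\le i}p_{b_j}$. Indeed, one recovers $p_{b_i}$ as $y_i/y_{i-1}$, chosen arbitrarily where $y_{i-1}=0$. Only $b_t$ can be intervened on, so each moment is linear in these variables.

Maximize $F_0$ subject to $F_j\le\beta_j+\varepsilon$. The best value over all choices lies between $V_{\max}(0)-\varepsilon$ and $V_{\max}(\varepsilon)$. Output this value plus $\varepsilon$. ∎

### A.6 Proof of Proposition 2

Take $p\in\mathcal P_0$ and $\delta=\varepsilon/|\mathbf V|$. Fix a vertex $v$, and draw a deterministic kernel by sampling one value from each row of $p_v$. Moments are affine in $p_v$, so this substitution preserves their expectations. By Lemma 1, some average of $T$ such kernels changes every $F_j$ by at most $\delta$.

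Doing this for each vertex in turn gives a model $p'\in\mathcal P_\varepsilon$ with $F_0(p')\ge F_0(p)-\varepsilon$. Every row of $p'$ is an average of $T$ point masses.

Let $D=\{x:\prod_{v\in\mathbf L}p'_v(x)>0\}$. For each $s$, at most $T^r$ vectors $\ell$ have $(\ell,s)\in D$. So $D$ uses at most $|\mathbf V|QT^r$ rows.

Suppose that $p''$ agrees with $p'$ on these rows. For each $s$, the product $\prod_{v\in\mathbf L}p''_v$ sums to one over all $\ell$, and it already sums to one within $D$. It therefore vanishes outside $D$, and $p''$ has the same moments as $p'$.

It thus suffices to enumerate the positions and contents of $|\mathbf V|QT^r$ rows, filling all other rows in a fixed way. This gives $n^{O(T^{r+1})}$ models. Output $\varepsilon$ plus the largest value of $F_0$ among those in $\mathcal P_\varepsilon$. ∎

### A.7 Proof of Proposition 3

Fix a model and a free root $U$. Replace the law of $U$ by the empirical law of $t$ independent draws.

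Under any intervention, the non-descendants of $U$ are independent of $U$ and keep their law. Given their values, the probability of each configuration of the descendants changes by at most $t^{-1/2}$ in expectation. There are at most $Q$ such configurations.

Now sum, over all interventions, the $\ell_1$ change in the law of the variables other than $U$. This sum has expectation at most $BQt^{-1/2}$, and it bounds the change in every moment simultaneously. Treating the free roots in turn, we can give each of them $t=O(\varepsilon^{-2})$ states while changing every moment by at most $\varepsilon/2$ in total.

Declare the free roots small, with $t$ states, and add $\varepsilon/2$ to each $\beta_j$. Run Algorithm 1 with accuracy $\varepsilon/2$, and add $\varepsilon/2$ to its output. The result is $\varepsilon$-tight for the original problem. The new values of $B$ and $Q$ are polynomial in $1/\varepsilon$. Hence $|\Sigma|=\mathrm{poly}(1/\varepsilon)$ and $k=\mathrm{poly}(1/\varepsilon)\log m$. ∎

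## B Proofs for Section 4

Each reduction starts from a Gap-3SAT formula with $c$ clauses and $\nu\le3c$ variables. Vertices that are not mentioned receive a single state, so only the induced subgraph matters.

### B.1 Proof of Theorem 3

**A system of equations.** Add two slack variables for each clause. Let $z$ range over the $N=2(\nu+2c)\le10c$ literals of all variables. Form a system $Mx=b$ with two kinds of equations:

- for each variable, $x_z+x_{\bar z}=1$;
- for each clause, its literals and its two slack variables sum to $3$.

There are at most $N$ equations, and each column of $M$ sums to at most $d+1$. A satisfiable formula gives a solution in $\{0,1\}^N$.

For a no-instance, take $x^*\in\{0,1\}^N$ and read an assignment from the positive literals. For each violated clause, either its own equation fails or the equation of one of its variables fails. One failed equation accounts for at most $d$ clauses. Hence
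$$\frac1N\|Mx^*-b\|_1\ge\frac{\gamma}{10d}\qquad\text{for all }x^*\in\{0,1\}^N.\tag{5}$$

**The instance.** Let $X,Z,Y$ be the obstruction. Let $Z$ range over the literals, and let $X$ and $Y$ be binary. Write
$$\mu_z=\mathbb P(Z=z),\qquad \xi_z=\mathbb P(Z=z,X=1)=\mu_zx_z,\qquad x_z\in[0,1].$$
Let $y_z$ be the probability that the kernel of $Y$ gives to $1$ when $Z=z$, and also $X=1$ in the case of the triangle.

The target is $\mathbb P(Y=1)$ for a chain or fork, and $\mathbb P(Y=1\mid\mathrm{do}(X=1))$ for the triangle. In all three cases,
$$F_0=\sum_z\mu_zy_z,\qquad \mathbb P(X=1,Y=1)=\sum_z\mu_zx_zy_z,$$
and every choice of $(\mu,x,y)$ comes from a model. Our first constraint is $\mathbb P(X=1,Y=1)\le0$.

For the other constraints, let $R$ be the vector obtained by stacking $(\mu_z-1/N)_z$ and $M\xi-b/N$. Let $D$ be a power of two, and let $H$ be a $D\times D$ Hadamard matrix. Pad $R$ with zeros and cut it into $J=\lceil2N/D\rceil$ blocks $R_1,\dots,R_J$ of length $D$. For every choice of signed rows $g_1,\dots,g_J$ of $H$, impose
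$$\frac1{d+2}\sum_{t=1}^J\langle g_t,R_t\rangle\le0 .$$
Each of these $(2D)^J$ constraints bounds the expectation of a $[-1,1]$-valued function of $(Z,X)$.

In a yes-instance, take $\mu$ uniform, $x$ a Boolean solution and $y=1-x$. All constraints hold, so $V_{\max}(0)\ge1/2$.

**No-instances.** Take a model in $\mathcal P_\varepsilon$. Choosing the best signed row in each block gives $\sum_t\|HR_t\|_\infty\le(d+2)\varepsilon$. Also
$$\|R_t\|_1\le\sqrt D\,\|R_t\|_2=\|HR_t\|_2\le\sqrt D\,\|HR_t\|_\infty .$$
Therefore $\|R\|_1\le\sigma:=(d+2)\sqrt D\,\varepsilon$. Summing the equations for the variables gives $\sum_z\xi_z\ge1/2-\sigma$.

Round $x$ to a nearest $x^*\in\{0,1\}^N$. Since $\min(x,1-x)\le xy+(1-x)(1-y)$,
$$\Delta:=\sum_z\mu_z|x_z-x^*_z|\le1-\sum_z\xi_z-F_0+2\sum_z\mu_zx_zy_z\le\frac12-F_0+\sigma+2\varepsilon .$$
Moreover $\|\xi-x^*/N\|_1\le\Delta+\sigma$. By (5),
$$\frac\gamma{10d}\le\sigma+(d+1)(\Delta+\sigma).$$
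Put $\gamma'=\gamma/(10d(d+1))$. Combining the last two displays and using $3\varepsilon\le\sigma$ gives $F_0+\varepsilon\le1/2-\gamma'+4\sigma$. Consequently,
$$V_{\max}(\varepsilon)+\varepsilon\le\frac12-\frac{\gamma'}2\qquad\text{whenever}\quad\varepsilon\sqrt D\le c_0:=\frac{\gamma'}{8(d+2)}.\tag{6}$$
Under this condition, an $\varepsilon$-tight bound decides the formula.

**Choice of parameters.** If $2N\le D<4N$, the instance has polynomial size. Taking $\varepsilon=\Theta(N^{-1/2})$ in (6) proves (i), and taking $\varepsilon=0$ proves (iii).

For (ii), fix a small $\varepsilon$ and let $D=\Theta(\varepsilon^{-2})$ be the largest power of two allowed by (6). For large $c$, the instance has $\log n=O(c\,\varepsilon^2\log(1/\varepsilon))$, and it can be written in time $\mathrm{poly}(n)$. An algorithm with running time $O(n^a)$, $a\ge1$, would solve Gap-3SAT in time $2^{O(ac\,\varepsilon^2\log(1/\varepsilon))}$. Gap-ETH forces $a=\Omega(\varepsilon^{-2}/\log(1/\varepsilon))$. ∎

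### B.2 Proof of Theorem 4

Let $X$ and $Y$ be nonadjacent large variables. All other variables are constant, so a model is an arbitrary product law for $(X,Y)$.

Put $k=\lceil\sqrt\nu\rceil$, and split the Boolean variables into $k$ blocks of size at most $k$. A block meets at most $dk$ clauses, so each clause shares a block with fewer than $3dk$ others. Color the clauses greedily with $k'=3dk$ colors, so that clauses meeting a common block have different colors. Each color class has at most $k$ clauses.

A state of $X$ is an index $i\in[k]$ together with an assignment to block $i$. A state of $Y$ is a color $j\in[k']$ together with a satisfying assignment for each clause of that color. Two states *clash* if they give some variable different values. Let $F_0$ be the probability of no clash, and impose
$$\mathbb P(i\in C)\le\frac{|C|}k\quad(C\subseteq[k]),\qquad \mathbb P(j\in C)\le\frac{|C|}{k'}\quad(C\subseteq[k']).$$
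The instance has size $n=2^{O(\sqrt c)}$. A satisfying assignment, with $i$ and $j$ uniform, shows that $V_{\max}(0)=1$ in a yes-instance.

In a no-instance, take a model in $\mathcal P_\varepsilon$. The laws of $i$ and $j$ are within TV distance $\varepsilon$ of uniform. Make them uniform, keeping the conditional laws of the assignments and choosing these arbitrarily where undefined. This changes $F_0$ by at most $2\varepsilon$.

Now draw the assignments for all indices and all colors independently in advance. Those drawn for $X$ form a full assignment, which violates at least $\gamma c$ clauses. Each violated clause produces a clashing pair $(i,j)$. Distinct clauses produce distinct pairs, because at most one clause of color $j$ meets block $i$. Since $k^2\le12c$, the clash probability is at least
$$\frac{\gamma c}{kk'}\ge\frac\gamma{36d}.$$
For $\varepsilon\le\gamma/(144d)$, it follows that $V_{\max}(\varepsilon)+\varepsilon\le1-\varepsilon$.

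An algorithm running in time $\exp(O((\log n)^a))$ would therefore solve Gap-3SAT in time $2^{O(c^{a/2}+\sqrt c)}$. For $a<2$ this contradicts ETH. ∎

### B.3 Proof of Proposition 4

Put $t=r-1$. Take large roots $R_1,\dots,R_t$, a large variable $Z$ with these roots as parents, and a binary variable $Y$ whose only parent is $Z$.

Each $R_i$ ranges over $[k]$, where $k=\lceil c^{1/t}\rceil$. Constrain it to be uniform by the $2^k$ subset inequalities of Section B.2. Fix a map from $[k]^t$ onto the clauses, and let $Z$ range over the Boolean variables. Let $F_0$ be the probability that giving variable $Z$ the value $Y$ satisfies the clause selected by $(R_1,\dots,R_t)$. Then $n=2^{O(k)}$, and $V_{\max}(0)=1$ in a yes-instance.

In a no-instance, take a model in $\mathcal P_\varepsilon$. Give each variable $z$ a most likely value of $Y$ given $Z=z$. This assignment violates at least $\gamma c$ clauses. The roots are independent and $k^t\le2^tc$, so a violated clause is selected with probability at least $\gamma2^{-t}-t\varepsilon$. Given such a clause, the success probability is at most $1/2$.

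Hence $V_{\max}(\varepsilon)+\varepsilon<1$ for a small constant $\varepsilon$. Since $\log n=O(c^{1/t})$, time $\exp(O((\log n)^a))$ with $a<t$ contradicts ETH. ∎

## C Proofs for Section 5

Let $\rho$ be a joint law and let $g:\mathcal X_W\times\mathcal X_U\to[0,1]$. Call $(\rho,g)$ *admissible* if
$$\sum_y\bigl(y-g(w,u)\bigr)\rho(a,y,w,u)\ge0\quad\text{for all }(w,u).\tag{7}$$
Its *value* is $\sum_{w,u}\rho(w,u)g(w,u)$. We use three observations.

- A model, together with its outcome regression for arm $a$, is an admissible pair whose value is $F_0$.
- An admissible pair yields a model with law $\rho$ whose $F_0$ is at least the value. To see this, set $Y=1$ under arm $a$ in every stratum $(w,u)$ where that arm has no mass.
- Rounding $g$ down to $\Sigma=\{0,\delta,\dots,1\}$ preserves (7) and lowers the value by at most $\delta$.

### C.1 Proof of Theorem 5

Put $\delta=\varepsilon/3$ and discard contexts of probability zero.

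**Atoms.** Fix $w$ and $g(w,\cdot)$. The conditional laws $\rho(\cdot\mid w)$ that satisfy (7) and have the prescribed $(A,Y)$-marginal form a polytope.

A vertex of this polytope gives mass to at most $Q$ states $u$. Otherwise the nonzero vectors $\rho(\cdot,\cdot,u\mid w)\in\mathbb R^Q$ would satisfy a linear dependence with coefficients $c_u$. Rescaling them by $1\pm\eta c_u$, for small $\eta>0$, would stay inside the polytope.

An *atom* for $w$ is such a vertex for some $\Sigma$-valued $g$, together with the values of $g$ on the states that receive mass. Since $Q$ is constant, all atoms can be listed in time $\mathrm{poly}(n,1/\delta)$. Each atom has a vector in $[-1,1]^{m+1}$ that records its value and its $m$ moments.

**The programs.** Call $w$ *heavy* if $\rho(w)>1/T$, and *light* otherwise. List a $2TQ$-universal family of maps $g:\mathcal X_W\times\mathcal X_U\to\Sigma$.

For each $g$ in the family, solve the following linear program. For every $w$, choose a probability vector over its atoms, using only atoms that agree with $g$ when $w$ is heavy. Weighting the contexts by $\rho(w)$, maximize the value subject to the $j$th moment being at most $\beta_j+\delta$. Let $v^*$ be the best optimum, and output $h=v^*+2\delta$. The running time follows from Lemma 2.

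**Validity.** Take a model in $\mathcal P_0$ and round its regression down to $\Sigma$. Write each $\rho(\cdot\mid w)$ as a mixture of atoms that agree with the rounded regression.

For each heavy $w$, replace the mixture by the average of $\lceil T\rho(w)\rceil\le2T\rho(w)$ independent draws from it. Each draw has overall weight at most $1/T$. By Lemma 1, some outcome changes the value and all moments by at most $\delta$.

This outcome gives mass to at most $2TQ$ strata in heavy contexts, so it is feasible for some $g$ in the family. Hence $v^*\ge V_{\max}(0)-2\delta$.

**Tightness.** Suppose that $h>-\infty$, and take an optimal solution. In a heavy context, the mixture is admissible with $g$, because (7) is linear in $\rho$.

In each light context, independently draw one atom from the mixture and use that atom's values of $g$. These draws have weights $\rho(w)\le1/T$. By Lemma 1, some outcome changes the value and all moments by at most $\delta$.

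Every atom reproduces the prescribed conditional table exactly. We therefore obtain a model in $\mathcal P_{2\delta}$ with $F_0\ge v^*-\delta=h-\varepsilon$. ∎

### C.2 Proof of Corollary 1

**Hardness.** Let $W$ be constant, let $A$ be a fair coin, and let $Y=0$ almost surely. The target is at most the total mass of the states $u$ in which arm $a$ is never played, and this mass is at most $1/2$. The value $1/2$ is attained exactly when some set of states has mass $1/2$. This is the NP-complete Partition problem.

**Approximation.** Put $\delta=\varepsilon/4$ and $K=|\Sigma|$. Call a state $u$ *rare* if $\rho(u)<\delta/K$, and let $M$ be the total mass of the rare states.

If rare states exist, replace them by $K$ new states. Require the new states to have total mass $M$, and every other state to have its prescribed mass. This takes $m\le2(K/\delta+1)$ inequalities. Let $V'_{\max}$ denote the bounds of the new problem. Theorem 5 gives a $(\delta/m)$-tight bound $h'$ for it in time $f(\varepsilon)n^{O(1)}$. Output $h=h'+\delta$.

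For validity, take an original model in $\mathcal P_0$ and round its regression down to $\Sigma$. Within each context, merge the rare states that have the same value of $g$ into one new state. This preserves (7) and the value of the rounded pair. Thus $V'_{\max}(0)\ge V_{\max}(0)-\delta$, and so $h\ge V_{\max}(0)$.

For tightness, take a model that is feasible for the new problem with tolerance $\delta/m$, and let $g$ be its regression. If there are no rare states, it already lies in $\mathcal P_\delta$. Otherwise, let $M'$ be its mass on the new states. Partition $[0,M']$ into intervals in two ways: by the masses of the new states, and by the numbers $\rho(u)M'/M$ for rare $u$. Convert each new state into a rare state by choosing an independent uniform point of its interval.

A rare state whose interval lies within that of a single new state inherits the values of $g$ from it. At most $K-1$ rare states remain, and on these we set $g=0$. Their total mass is at most $\delta+|M'-M|\le2\delta$.

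The resulting pair is admissible and reproduces $\rho(a',y,w)$. Its marginal on $U$ is within TV distance $\delta$ of $\rho(u)$, and its value has dropped by at most $2\delta$. Therefore
$$h\le V'_{\max}(\delta/m)+2\delta\le V_{\max}(\delta)+4\delta\le V_{\max}(\varepsilon)+\varepsilon .\qquad\blacksquare$$
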